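# Large Split Regression Ensembles Concentrate on a Farthest-Point Delaunay Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split regularized regression (SplitReg) fits $G$ lasso models jointly, with a penalty on the variables they share. We determine what these models are when $G$ is large. The answer depends on the number $s$ of active variables in one associated elastic net fit, and holds for almost all data with $n$ observations. If $s\le n$, all the models coincide. If $s>n$, every model in every local minimizer has exactly $n$ variables and lies next to a vertex of an explicit polytope, and the overlap between the models is exactly $n/s$. In a global minimizer, all but a bounded number of the models are copies of just $s-n+1$ vectors. These converge to the vertices of a farthest-point Delaunay simplex, and their proportions converge to barycentric coordinates. Local minimizers obey a local version of the same rule. For a class of designs that includes equicorrelated Gaussian ones, we show that the overlap law holds, to any fixed accuracy, beyond a number of models that does not depend on the dimension.

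## 1 Introduction

Consider a response $y\in\mathbb R^n$, $n\ge2$, and a design $X\in\mathbb R^{n\times p}$ with columns $x_1,\dots,x_p$. We absorb the usual factor $n^{-1/2}$ into the data, so that $\|x_j\|=1$ in the Euclidean norm. For centered data, $n$ should be read as the sample size minus one. The lasso version of SplitReg (Christidis et al. 2020) minimizes
$$
F(B)=\sum_{g=1}^G\Big\{\tfrac12\|y-X\beta^g\|^2+\lambda\|\beta^g\|_1\Big\}+\eta\sum_{g<h}\sum_{j=1}^p|\beta^g_j||\beta^h_j| \tag{1}
$$
over $B=(\beta^1,\dots,\beta^G)$, $G\ge2$, and predicts with the pooled vector $\bar\beta=G^{-1}\sum_g\beta^g$. Here $\lambda,\eta>0$ are the sparsity and diversity constants, called $\lambda_s,\lambda_d$ in that paper. If $S_g$ is the support of $\beta^g$ and $U=\bigcup_gS_g$, the overlap of the ensemble is
$$
\mathrm{OVP}=\frac{G^{-1}\sum_g|S_g|}{|U|}.
$$
It equals $1/G$ for disjoint models and $1$ for identical ones.

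Christidis et al. (2020) study the role of $G$ by simulation. In their Table 1 the prediction error levels off, and so does the overlap: at $G=30$ it is still about $0.3$, roughly ten times its minimum. Their explicit solutions cover $G=2$, with orthogonal predictors or with two predictors. Later work proves consistency for logistic ensembles and bounds the variance of the pooled fit (Christidis, Van Aelst and Zamar 2021, 2018). Wendelberger et al. (2020) read the individual models as alternative explanations of the data, and describe each one given the others. None of these results identifies the models in a large ensemble.

Large ensembles are better understood when they are built by subsampling (LeJeune et al. 2020; Patil and Du 2023; Koriyama et al. 2024), because their members are independent given the data. Diverse lasso fits have also been produced by enumerating or sampling extreme points of a set of nearly optimal solutions (Pantazis et al. 2017; Hara and Maehara 2018). In (1), by contrast, the members interact through a non-convex penalty and no such set is prescribed.

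We therefore ask: *when more and more models are added to SplitReg, which models appear, in what proportions, and what happens to their overlap?*

Section 2 answers this for fixed data, treating both global and local minimizers. Section 3 gives a version of the overlap law that is uniform in $n$ and $p$. Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2 SplitReg with many models

Put $\kappa=(G-1)\eta$ and let
$$
b=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1+\tfrac\kappa2\|\beta\|^2
$$
be the elastic net estimate (Zou and Hastie 2005). We write
$$
S=\operatorname{supp}b,\qquad s=|S|,\qquad f=Xb,\qquad r=y-f,\qquad c=X'r.
$$
An elementary bound explains the role of $b$.

**Proposition 1.** *Let $B$ be a coordinate-wise minimizer of (1), and let $R\ge\|b\|+\max_g\|\beta^g\|$. Then $\|\bar\beta-b\|^2\le2R^2/(G-1)$. One can always take $R=\|y\|^2/(2\lambda)$.*

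Thus, as $G\to\infty$, the pooled vector tends to zero if $G\eta\to\infty$ and to a lasso solution if $G\eta\to0$. From now on we consider the remaining regime, in which **$\lambda$ and $\kappa$ are fixed and $\eta=\kappa/(G-1)$**.

Proposition 1 leaves the individual models undetermined. The ensemble $(b,\dots,b)$ is always a coordinate-wise minimizer, but it can be a saddle point. We call a coordinate-wise minimizer *basic* if the active columns of each model are linearly independent. Adapting Tibshirani (2013), we say that $X$ is in *general position* if any $n$ or fewer columns are linearly independent and no $u\in\mathbb R^n$ satisfies $|x_j'u|=1$ for more than $n$ indices $j$.

**Proposition 2.** *If $X$ is in general position, every local minimizer of (1) is basic.*

When $s>n$, the models are governed by the set of vectors that reproduce the elastic net fit with compatible signs:
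$$
P=\{q\in\mathbb R^p:\ Xq=f,\ \ q_j=0\text{ for }j\notin S,\ \ q_jb_j\ge0\text{ for all }j\}.
$$
On $P$ we have $\lambda\|q\|_1\le c'q=r'f$, so $P$ is a polytope. In general position it has dimension $d=s-n$ and contains $b$ in its relative interior.

We call the data *generic* if (G1) below holds and, in the case $s>n$, so do (G2)–(G4).

- **(G1)** $X$ is in general position and $|c_j|\ne\lambda$ for all $j$.
- **(G2)** $f$ is not in the span of any $n-1$ columns of $X_S$.
- **(G3)** Vertices of $P$ that lie on a common sphere are affinely independent.
- **(G4)** The barycentric coordinates of $b$ with respect to any $d+1$ affinely independent vertices of $P$ are linearly independent over $\mathbb Q$.

The vertices of $P$ are algebraically dependent on one another and on $b$, so the last two conditions need an argument.

**Proposition 3.** *For any $\lambda,\kappa>0$, almost every $(X,y)\in(\mathbb S^{n-1})^p\times\mathbb R^n$ is generic.*

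In the rest of this section the data are generic. Constants may depend on $(X,y,\lambda,\kappa)$, but not on $G$ or on the minimizer.

**Theorem 1.** *There is a constant $C$ such that the following hold for all sufficiently large $G$.*

1. *If $s\le n$, the only coordinate-wise minimizer of (1) is $(b,\dots,b)$.*
2. *If $s>n$, every basic coordinate-wise minimizer, and hence every local minimizer, has these properties.*

   *(a) Each model has exactly $n$ active variables, and $U=S$. Therefore $\mathrm{OVP}=n/s$.*

   *(b) Each $S_g$ is the support of a vertex $v_g$ of $P$, and $\|\beta^g-v_g\|\le C/G$. Models with the same support are identical.*

   *(c) $1/(CG)\le\|\bar\beta-b\|\le C/G$.*

So the overlap eventually stops changing, and the number of distinct models stays bounded. Part (c) gives the exact order of the diminishing returns. Averaging independently sampled vertices would give $G^{-1/2}$. The improvement to $G^{-1}$ resembles that of herding (Chen et al. 2010).

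For the remainder of the section assume $s>n$. Let $N_v=\#\{g:v_g=v\}$. We call the probability vector $(N_v/G)_v$, indexed by the vertices of $P$, the *composition* of the ensemble. Any limit of compositions has mean $b$. When $P$ is not a simplex, infinitely many distributions on its vertices have this mean.

### 2.1 The case of global minimizers

A *farthest-point Delaunay simplex* of $P$ is a $d$-dimensional simplex, spanned by vertices of $P$, whose circumscribed ball in the affine hull of $P$ contains $P$.

**Theorem 2.** *The point $b$ lies in exactly one farthest-point Delaunay simplex of $P$. Let $\pi^*$ assign to its $s-n+1$ vertices the barycentric coordinates of $b$, which are positive, and assign zero to the other vertices of $P$. There is a constant $C$ such that, for all sufficiently large $G$, every global minimizer of (1) satisfies*
$$
|N_v-G\pi^*_v|\le C\qquad\text{for every vertex }v\text{ of }P.
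$$
*Moreover, $\pi^*$ is the unique maximizer of $\operatorname{Var}(\pi)=\sum_v\pi_v\|v-b\|^2$ among distributions on the vertices with mean $b$.*

The link between maximal variance and enclosing spheres is known (Lim and McCann 2020), as is its counterpart for minimal variance and ordinary Delaunay simplices (Rajan 1994). What Theorem 2 adds is that SplitReg solves this extremal problem, with a bounded error in the counts.

The theorem has a statistical consequence. For any target $\beta_0$ and any $\pi$ with mean $b$,
$$
\sum_v\pi_v\|v-\beta_0\|^2=\|b-\beta_0\|^2+\operatorname{Var}(\pi).
$$
Hence, among all limiting compositions, that of the global minimizers has the *largest* average squared estimation error per model, whatever $\beta_0$ is. The limit of the pooled vector is the same for all of them.

### 2.2 The case of local minimizers

The vertices charged by $\pi^*$ all maximize, over $P$, the distance from one point. For local minimizers of (1), local maxima of that distance take their place. A vertex $v$ is a local maximizer of $\|\cdot-z\|$ on $P$ exactly when
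$$
\langle v-z,\,q-v\rangle<0\qquad\text{for all }q\in P\setminus\{v\}. \tag{2}
$$
Call $\pi$ *attainable* if it is the limit of compositions of local minimizers along some sequence $G\to\infty$.

**Theorem 3.** *Let $\pi$ be a distribution on the vertices of $P$ with mean $b$.*

1. *If some $z$ satisfies (2) for every $v\in\operatorname{supp}\pi$, then $\pi$ is attainable, even by strict local minimizers.*
2. *If $\pi$ is attainable, then some $z$ satisfies (2), with $\le$ in place of $<$, for every $v\in\operatorname{supp}\pi$.*

For example, take $x_1=x_2=(1,0)'$, $x_3=x_4=(0,1)'$ and $y=(a,a)'$ with $a>\lambda$. Then $P$ is a square centered at $b$. For nearby generic data, $P$ is a quadrilateral and all four vertices satisfy (2) with $z=b$. The distributions with mean $b$ form a segment, whose ends are close to the uniform distributions on the two pairs of opposite corners. Global minimizers converge to one end, while local minimizers attain the whole segment. Two ensembles can thus agree in their pooled fit up to $O(1/G)$, have the same overlap, and have compositions at total variation distance nearly one.

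## 3 A dimension-free result

In Section 2 the required number of models depends on the data, and might grow with the number of vertices of $P$. We now show that this does not happen for the overlap law.

Fix $K\ge1$, $\delta\in(0,1/4]$ and $\phi\in(0,1]$. Call $X$ *regular* if it is in general position, $n\ge1/\delta$, $p\le Kn$, and

- **(R1)** $\|Xh\|\ge\phi\|h\|$ whenever $h$ has at most $(1-\delta)n$ nonzero entries;
- **(R2)** $\|X_A'u\|\ge\phi\max\{\|u\|,\|X'u\|\}$ for all $u\in\mathbb R^n$ whenever $|A|\ge(1+\delta)n$.

Condition (R2) is a variant of erasure robustness for frames (Fickus and Mixon 2012).

**Theorem 4.** *Let $X$ be regular, let $y\sim N(\mu,\sigma^2I/n)$ with $\|\mu\|\le K$ and $\sigma>0$, and let $\lambda=\lambda_0/\sqrt n$. There is a $G_0$, depending only on $(K,\delta,\phi,\sigma,\lambda_0,\kappa)$, such that with probability at least $1-2e^{-n}$ the following hold for all $G\ge G_0$.*

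1. *If $s\le(1-3\delta)n$, the only coordinate-wise minimizer of (1) is $(b,\dots,b)$.*
2. *If $s\ge(1+3\delta)n$, every basic coordinate-wise minimizer, and hence every local minimizer, satisfies*
$$
(1-\delta)n<|S_g|\le n\ \text{ for all }g,\qquad |U\,\triangle\,S|\le2\delta n,\qquad\Big|\mathrm{OVP}-\frac ns\Big|\le3\delta .
$$

No sparsity of the signal is assumed. The proof also shows that, on the same event, the second case occurs whenever $p\ge(1+4\delta)n$ and $\lambda_0$ is small. The main difficulty is that $U$ is a union over arbitrarily many models, so it is not enough to control each model separately.

The next result shows that $\delta$ can be taken arbitrarily small for Gaussian designs, including the equicorrelated design in Scenario 1 of Christidis et al. (2020).

**Proposition 4.** *Let $X$ be obtained by normalizing the columns of a matrix with independent $N(0,\Gamma+\zeta\mathbf 1\mathbf 1')$ rows. Assume that $2\le p\le Kn$, that $\Gamma$ has its spectrum in $[1/\gamma,\gamma]$, and that $0\le\zeta\le\gamma$. For each $\delta$ there is a $\phi=\phi(K,\gamma,\delta)>0$ such that $X$ is regular with probability tending to one as $n\to\infty$.*

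## 4 Discussion

A large SplitReg ensemble writes one elastic net estimate as a convex combination of sparse vectors with the same fitted values. It splits only when that estimate has more than $n$ active variables. Its limiting overlap $\min\{1,n/s\}$, for $s\geq1$, can therefore be computed from a single convex fit. This offers an explanation for the plateau in Table 1 of Christidis et al. (2020), although our theorems do not cover the cross-validated tuning used there.

The restriction to the lasso loses nothing in this regime. If each model carries an additional ridge penalty $\frac\theta2\|\beta^g\|^2$, the quadratic part of the penalty becomes $\frac{\theta-\eta}2\sum_g\|\beta^g\|^2+\frac\eta2\|\sum_g|\beta^g|\|^2$. This is strictly convex once $\eta<\theta$ (compare Vervier et al. 2014), and then all models coincide by symmetry.

Some questions remain open. Theorem 4 excludes $s\approx n$, and the $G_0$ that its proof yields is far larger than the values used in practice. Theorem 3 does not decide the boundary case in which only the non-strict form of (2) can be met. We also do not determine which minimizer coordinate descent reaches.

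## Appendix A: Proofs

Absolute values and inequalities between vectors are coordinate-wise. Set
$$
c^g=X'(y-X\beta^g),\qquad w^g=\lambda\mathbf 1+\eta\sum_{h\ne g}|\beta^h|,\qquad w=\lambda\mathbf 1+\kappa|b|.
$$
Then $B$ is a coordinate-wise minimizer if and only if
$$
|c^g|\le w^g\quad\text{and}\quad\langle c^g,\beta^g\rangle=\langle w^g,|\beta^g|\rangle\qquad\text{for all }g. \tag{3}
$$
The triple $(c,w,b)$ satisfies the same relations. Hence $\lambda\|\beta\|_1\le\langle X\beta,y-X\beta\rangle$ for $\beta=b$ and for each model $\beta=\beta^g$ of a coordinate-wise minimizer. This gives
$$
\lambda\|\beta\|_1\le\|y\|^2/4,\qquad\|X\beta\|\le\|y\|,\qquad\|y-X\beta\|\le\|y\|. \tag{4}
$$
On the set of $y$ for which $b$ has a given support $S$ and given signs $\varsigma$, we have
$$
\kappa b_S=X_S'r-\lambda\varsigma,\qquad\kappa f=X_SX_S'r-\lambda X_S\varsigma,\qquad y=r+f. \tag{5}
$$
There $y$ is an affine function of $r$ with linear part $I+X_SX_S'/\kappa$. If $X_S$ has rank $n$, it is also an affine function of $f$ with linear part $I+\kappa(X_SX_S')^{-1}$.

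### Proof of Proposition 1

Define
$$
u_g=X(\beta^g-b),\qquad a_g=|\beta^g|-|b|,\qquad T=\sum_ga_g,
$$
$$
D_g=\langle w,|\beta^g|\rangle-\langle c,\beta^g\rangle,\qquad E_g=\langle w^g,|b|\rangle-\langle c^g,b\rangle .
$$
Both $D_g$ and $E_g$ are sums of nonnegative terms, and $\|a_g\|\le R$. We have $w^g-w=\eta(T-a_g)$ and $\|u_g\|^2=\langle c-c^g,\beta^g-b\rangle$. So (3) gives
$$
\|u_g\|^2+D_g+E_g=\langle w-w^g,a_g\rangle=\eta\langle a_g-T,a_g\rangle .
$$
Summing over $g$,
$$
\sum_g\big(\|u_g\|^2+D_g+E_g\big)+\eta\|T\|^2=\eta\sum_g\|a_g\|^2\le\eta GR^2\le2\kappa R^2. \tag{6}
$$
In particular,
$$
\|T\|\le R\sqrt G,\qquad\|u_g\|^2+D_g+E_g\le\eta R\|T-a_g\|\le\epsilon_G:=\frac{\kappa R^2}{\sqrt G-1}. \tag{7}
$$

Let $\bar a=G^{-1}\sum_g|\beta^g|$. For $j\in S$ we have $c_j=\operatorname{sign}(b_j)w_j$ and $w_j\ge\kappa|b_j|$. Thus $D_g\ge\kappa(\langle|b|,|\beta^g|\rangle-\langle b,\beta^g\rangle)$. Since $\|\bar\beta\|\le\|\bar a\|$, it follows that
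$$
\|\bar\beta-b\|^2\le\big\|\bar a-|b|\big\|^2+\frac2{\kappa G}\sum_gD_g\le\frac2{\kappa G}\Big(\eta\|T\|^2+\sum_gD_g\Big)\le\frac{2R^2}{G-1}.
$$
The stated value of $R$ is admissible by (4). ∎

We record one more formula. For $j\in S$, the slack in (3) is
$$
m^g_j:=w^g_j-\operatorname{sign}(b_j)c^g_j=\eta(T-a_g)_j+\operatorname{sign}(b_j)\,x_j'u_g\ge0,\qquad E_g=\sum_{j\in S}|b_j|m_j^g. \tag{8}
$$

### Proof of Proposition 2

Near a local minimizer, the restriction of $F$ to the nonzero coordinates is a quadratic with positive semidefinite Hessian $H$. Suppose $h$ is supported on $S_g$ and $Xh=0$. Place $h$ in block $g$ and zeros in the other blocks. The quadratic form of $H$ vanishes at this vector, so the vector is in the kernel of $H$.

For $k\ne g$ and $j\in S_g\cap S_k$, entry $j$ of block $k$ of its image under $H$ is $\pm\eta h_j$. Hence $h$ is supported on variables used only by model $g$. These satisfy $|c_j^g|=\lambda$ by (3). By general position there are at most $n$ of them, and their columns are independent. So $h=0$. ∎

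### Proof of Proposition 3

General position holds almost everywhere. By (5), so does $|c_j|\ne\lambda$. Fix a support $S$ with $s>n$, discard the other columns, and change column signs so that $\varsigma=\mathbf 1$. By (5) and Fubini's theorem, it suffices to prove (G2)–(G4) for almost every $(X,f)$ in the connected analytic manifold $\mathcal M=(\mathbb S^{n-1})^s\times\mathbb R^n$. In these coordinates (5) gives
$$
b=X^+f-(\lambda/\kappa)\Pi\mathbf 1, \tag{9}
$$
where $X^+=X'(XX')^{-1}$ and $\Pi$ is the orthogonal projection onto $\ker X$. We use (9) to define $b$ regardless of its signs.

Restrict to the open set of full measure on which all $n\times n$ minors of $[X,f]$ are nonzero. This gives (G2). For $|A|=n$, let $v_A$ be $X_A^{-1}f$ padded with zeros. These vectors are distinct, and every vertex of $P$ is one of them. Since $Xv_A=f\ne0$, linear and affine dependence among them are the same.

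*Condition (G3).* If it fails, there is a minimal dependent family whose relation $\sum_A\gamma_Av_A=0$, with all $\gamma_A\ne0$, also satisfies $\sum_A\gamma_A\|v_A\|^2=0$. For a fixed family of index sets, the pairs $(X,f)$ with this property form a semialgebraic set. It is enough to show that this set has no interior point.

Suppose $(X,f)$ is an interior point. For small $\xi\in\mathbb R^s$, replace $x_j$ by $(x_j+\xi_jf)/t_j$, where $t_j=\|x_j+\xi_jf\|$. Then $v_A$ becomes $\operatorname{diag}(t)v_A/(1+\xi'v_A)$. The relation, which is unique up to scale, acquires the coefficients $\gamma_A(1+\xi'v_A)$. Therefore
$$
\sum_A\gamma_A\,\frac{\sum_j(v_A)_j^2\,\|x_j+\xi_jf\|^2}{1+\xi'v_A}=0
$$
for small $\xi$, and hence as an identity between rational functions. The numerators are everywhere positive, because $f$ is not parallel to any $x_j$. The denominators vanish on distinct hyperplanes. Near a point lying on just one of these hyperplanes, exactly one term is unbounded. This is a contradiction.

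*Condition (G4).* Fix $d+1$ index sets and a nonzero integer vector $(k_A)$. Wherever the corresponding $v_A$ are independent, they form a basis of $W=\{q:Xq\in\mathbb Rf\}$. Define a linear functional $\psi\neq0$ on $W$ by $\psi(v_A)=k_A$. Then $\psi(b)$ is a rational function of $(X,f)$. If it vanishes on a set of positive measure, it vanishes wherever it is defined on $\mathcal M$, by analyticity.

Suppose it does, and replace $X$ by $X\Delta$, where $\Delta=\operatorname{diag}(\epsilon)$ and $\epsilon\in\{-1,1\}^s$. Then $v_A$ becomes $\Delta v_A$, and (9) becomes $\Delta(X^+f-(\lambda/\kappa)\Pi\epsilon)$. So the original $\psi$ vanishes at $X^+f-(\lambda/\kappa)\Pi\epsilon$ for every $\epsilon$. These vectors span $W$, a contradiction. There are countably many choices of index sets and of $(k_A)$, so (G4) holds almost everywhere. ∎

### Proof of Theorem 1

Change column signs so that $b\ge0$. By (7), $c^g\to c$ uniformly over all models and all coordinate-wise minimizers. An active coefficient $\beta_j^g$ has the sign of $c_j^g$, and $|c_j^g|\ge\lambda$. By (G1), for large $G$ every model is therefore nonnegative and supported on $S$. In this proof and the next two we drop the coordinates outside $S$. Then $a_g=\beta^g-b$, and the vector $m^g$ in (8) vanishes on $S_g$.

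If $s\le n$, then $X$ is injective. By (6), $\sum_g\|Xa_g\|^2\le\eta\sum_g\|a_g\|^2$, which forces every $a_g$ to vanish once $\eta$ is small. This proves part 1.

Now let $s>n$, and put $b_{\min}=\min_{j\in S}b_j$. Summing (8) over $g$ gives
$$
\sum_gm^g=(\kappa I+X'X)T. \tag{10}
$$
The left side is nonnegative, and its inner product with $b$ is $\sum_gE_g\le2\kappa R^2$. Hence its norm is at most $2\kappa R^2/b_{\min}$, and
$$
\|T\|\le2R^2/b_{\min}. \tag{11}
$$
Since $\bar\beta-b=T/G$, this gives the upper bound in (c). It also gives $U=S$ for large $G$.

Let $A=S_g$. Because $B$ is basic, $|A|\le n$. Because $X\beta^g\to f$, condition (G2) forces $|A|=n$ for large $G$. On $A$ we have $\beta^g-v_A=X_A^{-1}u_g\to0$, and $v_A$ has no zero entry on $A$. So $v_A$ is positive on $A$ and is a vertex of $P$. From $m_A^g=0$ and (11) we get $X_A'u_g=-\eta(T-a_g)_A=O(1/G)$. Thus $u_g=O(1/G)$ and $\beta^g-v_A=O(1/G)$.

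If also $S_h=A$, subtracting $m_A^h=0$ from $m_A^g=0$ gives $(X_A'X_A-\eta I)(\beta^g-\beta^h)_A=0$. So $\beta^g=\beta^h$ for small $\eta$. This proves (a) and (b).

Finally, each model omits a variable of $S$, so $\|a_g\|\ge b_{\min}$. By (10) and (6),
$$
\langle(\kappa I+X'X)b,T\rangle=\sum_gE_g=\eta\sum_g\|a_g\|^2-O(1/G)\ge\kappa b_{\min}^2-O(1/G),
$$
where we used $D_g=0$. Hence $\|T\|$ is bounded away from zero, which completes (c). ∎

### Proof of Theorem 2

We first note that *any set of vertices whose convex hull contains $b$ includes $d+1$ affinely independent vertices for which $b$ has positive barycentric coordinates.* Indeed, by Carathéodory's theorem, $b$ is a positive combination of affinely independent members of the set. If there were fewer than $d+1$ of them, completing them to an affine basis of vertices of $P$ would contradict (G4).

Maximizing $\operatorname{Var}(\pi)$ subject to mean $b$ is a linear program. By duality, $\pi$ is optimal exactly when there are $z$ and $\rho$ such that
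$$
\chi(v):=\rho^2-\|v-z\|^2\ge0\ \text{ at all vertices, with equality on }\operatorname{supp}\pi .
$$
Any such pair then serves for all optimal $\pi$. Fix one, and let $V^*$ be the set of vertices with $\chi(v)=0$. By (G3), $V^*$ is affinely independent, so the optimizer $\pi^*$ is unique. By the first paragraph, $|V^*|=d+1$ and $\pi^*$ is positive on $V^*$. Thus $V^*$ spans a farthest-point Delaunay simplex containing $b$. Any other such simplex would provide a second optimizer.

On nonnegative ensembles supported on $S$, the function $F$ is a quadratic with zero gradient at $(b,\dots,b)$. Hence
$$
F(B)-F(b,\dots,b)=\frac12\sum_g\|u_g\|^2+\frac\eta2\Big(\|T\|^2-\sum_g\|\beta^g-b\|^2\Big). \tag{12}
$$
Form an ensemble with $G\pi_v^*+O(1)$ exact copies of each $v\in V^*$. It has $u_g=0$ and $T=O(1)$, so (12) equals $-\frac\eta2(G\operatorname{Var}(\pi^*)+O(1))$. A global minimizer does at least as well. By Theorem 1(b) and (11), it therefore satisfies
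$$
\sum_g\|v_g-b\|^2\ge G\operatorname{Var}(\pi^*)-O(1),\qquad\sum_g(v_g-b)=O(1). \tag{13}
$$
Expanding $\|v-z\|^2$ around $b$, and using $\sum_v\pi_v^*\chi(v)=0$, gives
$$
\chi(v)=\operatorname{Var}(\pi^*)-\|v-b\|^2+2\langle z-b,v-b\rangle .
$$
So $\sum_g\chi(v_g)=O(1)$ by (13). As $\chi$ is positive at the finitely many vertices outside $V^*$, each of them has $N_v=O(1)$. The second relation in (13) now reads $\sum_{v\in V^*}(N_v-G\pi_v^*)v=O(1)$. The vectors in $V^*$ are linearly independent, and the result follows. ∎

### Proof of Theorem 3

For a nonnegative ensemble supported on $S$, put $z_G=b+T$. The formula for the slack in (8) is algebraic, and reads
$$
m^g=\eta(z_G-\beta^g)+X'u_g .
$$
If $m^g$ vanishes on the support of a vertex $v$, then for all $q\in P$,
$$
\langle m^g,q\rangle=\langle m^g,q-v\rangle=\eta\langle z_G-\beta^g,q-v\rangle . \tag{14}
$$
At a local minimizer the left side is nonnegative, and $z_G$ is bounded by (11). Passing to a convergent subsequence proves part 2.

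For part 1, let $V=\operatorname{supp}\pi$ and $L=\ker X$. As before, $\Pi$ is the projection onto $L$.

*Step 1: choice of multiplicities.* We claim that, for every $\ell\in L$, there is a sequence of positive integer vectors $(N_v)_{v\in V}$ with
$$
G=\sum_vN_v\to\infty,\qquad N_v/G\to\pi_v,\qquad\sum_vN_v(v-b)\to\ell . \tag{15}
$$
Take $d+1$ affinely independent vertices in $V$, which exist by the first paragraph of the previous proof. Let $\theta_v$ be the barycentric coordinates of $b$. If a linear functional on $L$ takes integer values $k_v$ at the corresponding vectors $v-b$, then $\sum_vk_v\theta_v=0$. By (G4) all $k_v$ vanish, so the functional is zero. By Kronecker's theorem, the integer combinations of these vectors are dense in $L$.

The sums $\sum_v\lfloor t\pi_v\rfloor(v-b)$ stay bounded as $t\to\infty$, so they converge along a subsequence. Adding fixed integers to the multiplicities brings the limit arbitrarily close to $\ell$. A diagonal argument gives (15).

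*Step 2: construction of the models.* For $v\in V$ with support $A$, let $H_v(\eta)$ be $(X_A'X_A-\eta I)^{-1}$ padded with zeros. It is positive semidefinite for small $\eta$. Define $z_G$ and $\beta_v$ by
$$
\Big(I+\sum_v\eta N_vH_v(\eta)\Big)z_G=b+\sum_vN_v(v-b)+\sum_v\eta N_vH_v(\eta)v,
$$
$$
\beta_v=v+\eta H_v(\eta)(v-z_G).
$$
Take $N_v$ copies of each $\beta_v$. These equations say that $z_G=b+\sum_vN_v(\beta_v-b)$, and that $\eta(z_G-\beta_v)+X'X(\beta_v-v)$ vanishes on $A$.

Since $\eta N_v\to\kappa\pi_v$, we have $z_G\to Q^{-1}(z_0+\ell)$. Here $Q=I+\kappa\sum_v\pi_vH_v(0)$ is positive definite and $z_0$ does not depend on $\ell$. The map $\ell\mapsto\Pi Q^{-1}\ell$ is a bijection of $L$. We may therefore choose $\ell$ so that $\Pi z_G\to\Pi z$. Also $\beta_v\to v$. So for large $G$ the vector $\beta_v$ is positive on $A$, and its slack vanishes there.

*Step 3: local minimality.* For $j\in S\setminus A$ there is a point $q\in P$ with support $A\cup\{j\}$, because $X_A$ is invertible and $v$ is positive on $A$. Apply (14) to this $q$ and a model $\beta^g=\beta_v$. As $q-v\in L$, condition (2) gives
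$$
q_jm_j^g/\eta\to\langle z-v,q-v\rangle>0 .
$$
Since $c_j^g\to c_j>0$, it follows that $|c_j^g|<w_j^g$ for large $G$. The same strict inequality holds for $j\notin S$ by (G1). Thus (3) holds, with strict inequality at every zero coordinate.

On the nonzero coordinates, the Hessian of $F$ is the form
$$
\sum_g\big(\|Xh_g\|^2-\eta\|h_g\|^2\big)+\eta\Big\|\sum_gh_g\Big\|^2,\qquad\operatorname{supp}h_g\subset S_g,
$$
which is positive definite for small $\eta$. These are the second-order sufficient conditions on each closed orthant containing the ensemble. It is therefore a strict local minimizer. ∎

### Proof of Theorem 4

In this proof, constants depend only on $(K,\delta,\phi,\sigma,\lambda_0,\kappa)$. By Gaussian concentration, $\|y\|\le M:=K+3\sigma$ with probability at least $1-e^{-2n}$. We work on this event.

*Step 1: a uniform bound on the models.* For $|A|\le(1-2\delta)n$ and all $h\in\mathbb R^p$,
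$$
\phi^2\|h\|^2\le\|Xh\|^2+\frac{2\|h_{A^c}\|_1^2}{\delta n}. \tag{16}
$$
This follows from Maurey's sampling argument (Pisier 1981). Form $\tilde h$ by replacing $h_{A^c}$ with the average of $k=\lfloor\delta n\rfloor\ge\delta n/2$ independent one-sparse vectors, each with mean $h_{A^c}$ and norm $\|h_{A^c}\|_1$. Then (R1) gives
$$
\phi^2\|h\|^2\le\phi^2\,\mathbb E\|\tilde h\|^2\le\mathbb E\|X\tilde h\|^2\le\|Xh\|^2+\|h_{A^c}\|_1^2/k .
$$
Taking $A=\emptyset$ and using (4), we may choose $R$ in (6) and (7) to be a constant. Thus $\epsilon_G=O(G^{-1/2})$.

*Step 2: the elastic net fit is far from degenerate.* We claim that for some constant $\tau>0$, outside a further event of probability at most $e^{-n}$:

(i) the set $J=\{j:\big||c_j|-\lambda\big|\le\tau/\sqrt n\}$ has at most $\delta n$ elements;

(ii) if $s\ge(1+\delta)n$, then $f$ is at distance more than $\tau$ from the span of any $(1-\delta)n$ or fewer columns.

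If (i) fails, choose $A\subset J$ of size $\lfloor\delta n\rfloor+1\le(1-\delta)n$. Then $\|X_A'r-\lambda\epsilon\|\le\tau$ for some sign vector $\epsilon$. By (R1), $r$ is within $\tau/\phi$ of the affine subspace $\{u:X_A'u=\lambda\epsilon\}$. So either failure places $r$ or $f$ within $\tau/\phi$ of one of at most $3^p$ fixed affine subspaces, each of some codimension $k\ge\delta n$. By (4), both $r$ and $f$ lie in the ball of radius $M$.

The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, and $k^k(n-k)^{n-k}\ge(n/2)^n$. Hence, for $\tau\le\phi M$, the part of the ball of radius $M$ within $\tau/\phi$ of one such subspace has volume at most
$$
(4\pi e/n)^{n/2}M^n\big(\tau/(\phi M)\big)^{\delta n}.
$$
Fix one of the $3^p$ sign patterns of $b$. By the arithmetic–geometric mean inequality, the map $r\mapsto y$ in (5) has determinant at most $(1+K/\kappa)^n$. When $s\ge(1+\delta)n$, the map $f\mapsto y$ has determinant at most $(1+\kappa/\phi^2)^n$, by (R2). Let $\Lambda^n$ be the larger of these bounds. The density of $y$ is at most $(n/(2\pi\sigma^2))^{n/2}$, so the total probability of failure is at most
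$$
2\cdot9^{Kn}\big(\sqrt{2e}\,\Lambda M/\sigma\big)^n\big(\tau/(\phi M)\big)^{\delta n}.
$$
This is at most $e^{-n}$ for small $\tau$, which proves the claim.

Note that $\tau$ does not depend on $\lambda_0$. If $\lambda_0\le\tau$, then $S^c\subset J$ and $s\ge p-\delta n$. This justifies the remark after the theorem.

*Step 3: the case $s\le(1-3\delta)n$.* Let $A=S\cup J$, so that $|A|\le(1-2\delta)n$. We have $D_g\ge\tau\|\beta_{A^c}^g\|_1/\sqrt n$. By (16) and (7), for large $G$,
$$
\phi^2\|\beta^g-b\|^2\le\|u_g\|^2+\frac{2D_g^2}{\delta\tau^2}\le\|u_g\|^2+D_g .
$$
Summing and using (6) gives $\phi^2\sum_g\|\beta^g-b\|^2\le\eta\sum_g\|\beta^g-b\|^2$. So every model equals $b$ once $\eta<\phi^2$.

*Step 4: the case $s\ge(1+3\delta)n$.* Once $\epsilon_G\le\tau^2$, statement (ii) and (7) give $|S_g|>(1-\delta)n$. Also $|S_g|\le n$, because $B$ is basic. It remains to control $U$.

The set $S\setminus J$ has at least $(1+2\delta)n$ elements, and on it $|b_j|\ge\tau/(\kappa\sqrt n)$. Given $u\in\mathbb R^n$, let $t=\sum_{j\in S\setminus J}|x_j'u|$. Remove from $S\setminus J$ the at most $\delta n$ indices with $|x_j'u|>t/(\delta n)$. Applying (R2) to the rest gives $\phi^2\|X'u\|^2\le t^2/(\delta n)$. Therefore
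$$
\sum_j|b_j||x_j'u|\ge\nu\|X'u\|,\qquad\nu=\tau\phi\sqrt\delta/\kappa .
$$
Apply this to $u_g$ and to $u_g-u_h$, and use (8) and (7):
$$
\nu\|X'u_g\|\le E_g+\eta R\|T-a_g\|\le2\epsilon_G,\qquad\nu\|X'(u_g-u_h)\|\le E_g+E_h+2\eta R^2 .
$$
Choose $h$ to minimize $E_h$. By (6), the second bound sums over $g$ to at most $8\kappa R^2$. By the first bound, each $\|X'(u_g-u_h)\|$ is at most $4\epsilon_G/\nu$. Hence
$$
\sum_j\max_g(x_j'u_g)^2\le2\|X'u_h\|^2+2\sum_g\|X'(u_g-u_h)\|^2\le\frac{8\epsilon_G^2+64\kappa R^2\epsilon_G}{\nu^2}=O(G^{-1/2}).
$$

If $j\in U\setminus(S\cup J)$, then $|c_j|<\lambda-\tau/\sqrt n$ while $|c_j^g|\ge\lambda$ for some $g$. So $\max_g|x_j'u_g|\ge\tau/\sqrt n$, and there are $O(nG^{-1/2})$ such indices.

If $j\in S\setminus(U\cup J)$, then $|T_j|=G|b_j|\ge G\tau/(\kappa\sqrt n)$. By (7), there are $O(n/G)$ such indices.

Together with (i), this gives $|U\triangle S|\le2\delta n$ for large $G$. Finally,
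$$
\frac ns-3\delta\le\frac{(1-\delta)n}{s+2\delta n}\le\mathrm{OVP}\le\frac n{s-2\delta n}\le\frac ns+2\delta .\qquad∎
$$

### Proof of Proposition 4

Before normalization, write $X=(Z+\sqrt\zeta\,\xi\mathbf 1')/\sqrt n$, where $Z$ has independent $N(0,\Gamma)$ rows and $\xi\sim N(0,I_n)$ is independent of $Z$. With probability tending to one, $\|Z\|_{\mathrm{op}}\le C\sqrt n$ and all column norms of $X$ lie in $[1/C,C]$, where $C=C(K,\gamma)$. Normalizing the columns then changes $\phi$ only by a constant factor. General position holds almost surely.

We use Proposition A.3 of Halko et al. (2011): for a standard Gaussian $N\times k$ matrix with $N\ge k\ge2$, the smallest singular value satisfies
$$
\mathbb P(\sigma_{\min}\le t)\le\big(et\sqrt N/(N-k+1)\big)^{N-k+1}.
$$
Take $t$ to be a small constant times $\sqrt n$. If $N\le Kn$ and $N-k+1\ge\delta n$, the bound is at most $2^{-p}e^{-n}$, which permits a union over all column sets. Since $\Gamma+\zeta\mathbf 1\mathbf 1'\succeq I/\gamma$, this proves (R1).

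For (R2), let $|A|\ge(1+\delta)n$ and project $X_A'u$ onto the orthogonal complement of $\mathbf 1$ in $\mathbb R^A$. This removes the term in $\xi$. Apart from the factor $n^{-1/2}$, it leaves a Gaussian $(|A|-1)\times n$ matrix whose independent columns have covariance at least $I/\gamma$. The same bound therefore gives $\|X_A'u\|\ge\phi_1\|u\|$ for all such $A$ and all $u$, with a constant $\phi_1>0$.

Finally, write $X'u=Z'u/\sqrt n+\omega\mathbf 1$ with $\omega\in\mathbb R$. Then $|\omega|\sqrt{|A|}\le\|X_A'u\|+C\|u\|$, and so
$$
\|X'u\|\le C\|u\|+|\omega|\sqrt p\le\big(\sqrt K+(1+\sqrt K)C/\phi_1\big)\|X_A'u\| .
$$
This proves (R2). ∎
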